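# One seed set for every deadline: the price of an unknown time restriction in the CT-IC model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CT-IC model selects $k$ seeds for a known time restriction $T$. We ask whether one seed set can be good for all $T$ at once. The loss of a seed set is the largest factor, over all deadlines up to a horizon, by which it falls short of the optimum for that deadline. We first determine the unavoidable loss. In the worst case over $n$-node instances and horizons, it is within an additive 3 of the root $\rho$ of $\rho(1+(\rho-1)/k)^k=n/k$. We then give a randomized algorithm, polynomial in the instance size and the horizon, whose loss on every instance and for every budget is within a factor $O((\log^* n)^5)$ of the best possible. It rests on a new algorithm for maximizing $m$ monotone submodular functions simultaneously under a cardinality constraint, with approximation factor $O((\log^* m)^5)$ and running time $2^{m+o(m)}\mathrm{poly}(n)$. Under the Set Cover Conjecture, the base 2 cannot be lowered for any finite factor.

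**Keywords:** Influence maximization; Viral marketing; Unknown deadline; Robust optimization; Submodular functions

## 1. Introduction

A company that runs a viral marketing campaign must choose its initial users at the start. The end of the campaign is often decided later, by a successor product or by a competitor. If the campaign turns out to be short, the company would have preferred users who reach a few people quickly. If it turns out to be long, it would have preferred users who reach many people slowly. Whom should it choose when it does not know which will happen?

Kim, Lee and Yu [1] introduced the *Continuously activated and Time-restricted Independent Cascade (CT-IC) model*, in which active nodes try repeatedly to activate their neighbors until a given time $T$. They show that seeds optimized for the classical IC model [2], which has no deadline, can lose a factor $\Omega(n/kT)$ at time $T$. They also discuss a company that postpones its next product after the campaign has begun. In that discussion they simplify matters by treating the seed sets for different $T$ as a single set. This suggests the question of the present paper: *is there one seed set that is good for every $T$, and can it be found?*

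We first determine how good such a set can be. Let $\rho^*=\rho^*(n,k)\ge 1$ be the unique solution of

$$\rho^*\Big(1+\frac{\rho^*-1}{k}\Big)^k=\frac nk. \tag{1}$$

Every instance has a seed set that is within a factor $\rho^*+3$ of optimal at all deadlines. On some instances with a long horizon, no set does better than $\rho^*-3$ (Theorem 1). The value $\rho^*$ is $\sqrt n$ for one seed, is asymptotic to $(k^{k-1}n)^{1/(k+1)}$ for fixed $k$, and is at most $1+\log n$ once $k\ge\log n$.

A particular network may allow a much smaller loss, so we then compete with the best seed set for the given network. Only $O(\log n)$ deadlines matter, but known algorithms for that many objectives need either a large budget or time $n^{O(\log n)}$. We give a polynomial-time algorithm, valid for every budget, that comes within a factor $O((\log^* n)^5)$ of the best loss. It also matches any achievable adoption curve within this factor at all times (Theorem 4).

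The algorithm applies to any $m$ monotone submodular objectives. It achieves the factor $O((\log^* m)^5)$ in time $2^{m+o(m)}\mathrm{poly}(n)$ (Theorem 3). For each fixed $L$, it achieves a constant factor in time $2^{O(m(\log^{(L)}m)^2)}\mathrm{poly}(n)$ (Theorem 2). Here $\log$ is to base 2, $\log^{(L)}$ is its $L$-fold iterate, and $\log^* m$ is the least $L$ with $\log^{(L)}m\le1$.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 determines the worst-case loss. Section 5 presents the instance-wise algorithm, and Section 6 concludes.

## 2. Related work

**Time-restricted diffusion.** Besides [1], Chen et al. [3] and Liu et al. [4] study influence maximization with delays and a deadline. In all three works the deadline is given. We know of no earlier bound for a seed set that must serve all deadlines.

**Robust influence maximization.** He and Kempe [5] consider an arbitrary family $\Sigma$ of influence functions and the worst ratio to the individual optima. Our loss is the reciprocal of their objective when $\Sigma$ consists of the functions $\sigma(\cdot,T)$. For general $\Sigma$ they prove NP-hardness of approximation within $n^{1-\epsilon}$. Following Krause et al. [6], they obtain positive results with $O(k\log|\Sigma|)$ seeds. We never exceed $k$ seeds.

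**Several submodular objectives.** Chekuri, Vondrák and Zenklusen [7] meet $m$ feasible targets within $1-1/e-\epsilon$, in time $n^{O(m/\epsilon^3)}$. Udwani [8] obtains this ratio asymptotically in polynomial time when $m=o(k/\log^3k)$. Spaeh and Miyauchi [9] obtain it when $k\ge108\,\epsilon^{-3}m\log m$. For $m=\Theta(\log n)$, these results give quasi-polynomial time, or polynomial time for $k=\Omega(\log n\log\log n)$. Theorem 3 has a weaker ratio, but it runs in polynomial time for $m=O(\log n)$ and every $k$.

**Techniques.** We use the greedy algorithm of Nemhauser et al. [10], multiplicative weights [11], and the dynamic program for Set Cover [12]. The idea of guessing targets for parts of the optimum and recursing, at a loss of $c\mapsto c/(1+c)$ per level, comes from the recursive greedy algorithm of Chekuri and Pál [13]. Combining many objectives into one weighted sum also appears in [8, 9]. Our new step uses such a sum to reduce the number of objectives at each level of the recursion, so quickly that $\log^* m$ levels suffice.

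## 3. CT-IC model with an unknown deadline

In this section we recall the model, define the price of an unknown deadline, and establish two properties used later.

### 3.1. Model definition

An instance is a directed graph $G=(V,E)$ with $n$ nodes, a budget $1\le k\le n$, and a horizon $H$. Seeds are active at time 0. A node $u$ activated at time $t_u$ makes an independent trial on each out-neighbor $v$ at every time $t_u+t$, $t\ge0$. The trial succeeds with probability $pp_t(u,v)=pp_0(u,v)f_{uv}(t)$, and then $v$ is active from the next step. The function $f_{uv}$ is nonincreasing with $f_{uv}(0)=1$. The main example in [1] is $f_{uv}(t)=e^{-\alpha t}$.

Let $\sigma(S,T)$ be the expected number of nodes active at time $T$, and let $\mathrm{OPT}_T=\max_{|S|=k}\sigma(S,T)$. Define

$$\mathrm{loss}(S)=\max_{0\le T\le H}\frac{\mathrm{OPT}_T}{\sigma(S,T)},\qquad \mathrm{price}(G,k,H)=\min_{|S|=k}\mathrm{loss}(S).$$

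Let $P(n,k)$ be the supremum of the price over all $n$-node instances with budget $k$ and any horizon. As in [1], we assume that trials can be simulated efficiently. "Polynomial time" means polynomial in the size of the instance and in $H$.

### 3.2. Properties

Call $s(S,T)$ a *spread function* if it satisfies three conditions:

- $s(\cdot,T)$ is monotone and submodular, with $s(\emptyset,T)=0$;
- $s(S,\cdot)$ is nondecreasing;
- $|S|\le s(S,T)\le n$.

**Lemma 1.** *The function $\sigma$ is a spread function. For $0<\epsilon<1$, one can sample a spread function $\hat\sigma$ such that, with probability at least $1-1/n$, $|\hat\sigma(S,T)-\sigma(S,T)|\le\epsilon\,\sigma(S,T)$ for all $|S|\le k$ and $T\le H$. Sampling and evaluation take time polynomial in the instance size, $H$ and $1/\epsilon$.*

**Proof.** As in [1, Theorem 1], give each edge a length equal to the number of trials up to its first success. The nodes active at time $T$ are those within distance $T$ of $S$. For fixed lengths their number is a spread function, and averages of spread functions are spread functions. Lengths above $H$ may be replaced by $\infty$.

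Let $\hat\sigma$ be the average of $R$ independent samples. For $S\neq\emptyset$, each sample lies in $[0,n]$ and has mean at least 1. By the Chernoff bound, a pair $(S,T)$ fails with probability at most $2e^{-\epsilon^2R/(3n)}$. There are at most $n^k(H+1)$ pairs, so $R=\lceil3n\epsilon^{-2}\ln(2n^{k+1}(H+1))\rceil$ suffices. □

**Lemma 2.** *Let $s$ be a spread function and let $\mu_0,\dots,\mu_H\in[0,n]$. One can select deadlines $T_1,\dots,T_m$, with $m\le1+\log(n/k)$ and all $\mu_{T_j}>0$, that have the following property. If $|S|=k$, $c\le1$, and $s(S,T_j)\ge c\mu_{T_j}$ for all $j$, then $s(S,T)\ge c\mu_T/2$ for all $T\le H$.*

**Proof.** Let $T_1$ be the first $T$ with $\mu_T>k$. Let $T_{j+1}$ be the first $T>T_j$ with $\mu_T>2\mu_{T_j}$. Since $2^{j-1}k<\mu_{T_j}\le n$, the bound on $m$ follows. If no selected deadline is at most $T$, then $\mu_T\le k\le s(S,T)$. Otherwise, let $T_j$ be the last one that is at most $T$. Then $s(S,T)\ge s(S,T_j)\ge c\mu_{T_j}\ge c\mu_T/2$. □

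## 4. Worst-case price of an unknown deadline

In this section we prove the following theorem. Section 4.1 gives the upper bound and Section 4.2 the lower bound.

**Theorem 1.** *For all $1\le k\le n$,*

$$\rho^*(n,k)-3\le P(n,k)\le\rho^*(n,k)+3.$$

*For each fixed $\epsilon>0$, a seed set with loss at most $(1+\epsilon)(\rho^*+3)$ can be found in polynomial time with probability at least $1-1/n$.*

For example, let $x=\ln(n/k)\ge2$ and $k\ge x^2$. Taking logarithms in (1) gives $\ln\rho^*+\rho^*=x+O(1)$. Hence

$$P(n,k)=\ln(n/k)-\ln\ln(n/k)+O(1).$$

### 4.1. Case of an arbitrary graph

Algorithm 1 goes through the deadlines in order. It spends a seed only when that seed increases the current spread by a prescribed amount.

**Algorithm 1.** Sweep$(s,k,H)$.

```
1: ρ = ρ* + 3;  q = (ρ − 1)/k;  S = ∅
2: for T = 0 to H do
3:    while |S| < k and some v has s(S∪{v},T) − s(S,T) ≥ q·max(k, s(S,T)) do
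4:       S = S ∪ {v}
5: add arbitrary nodes until |S| = k, and return S
```

**Lemma 3.** *For every spread function $s$, the output $S$ of Sweep satisfies $\max_{|O|=k}s(O,T)\le(\rho^*+3)\,s(S,T)$ for all $T\le H$.*

**Proof.** Fix $T$, and let $S'$ be the current set when the loop in line 3 ends for this $T$.

Suppose first that $|S'|<k$. Then all marginal gains are below the threshold. By submodularity, every $k$-set $O$ satisfies

$$s(O,T)\le s(S',T)+kq\max(k,s(S',T))\le\rho\max(k,s(S',T))\le\rho\,s(S,T).$$

Now suppose that $|S'|=k$. Let $y_i$ be the spread of the first $i$ seeds at the deadline at which the $i$th seed was added, and put $y_0=0$. Spread is nondecreasing in time, so $s(S,T)\ge y_k$ and

$$y_i\ge y_{i-1}+q\max(k,y_{i-1}).$$

Let $i_0=\lceil1/q\rceil$, which is at most $k$ because $q\ge3/k$. Then $y_{i_0}\ge i_0qk$, and so

$$y_k\ge\frac{k(1+q)^k}{\Gamma},\qquad\text{where }\ \Gamma=\frac{(1+q)^{i_0}}{i_0q}.$$

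If $q\ge1$, then $\ln\Gamma=\ln(1+1/q)\le2/(1+q)$. If $q<1$, then $1\le i_0q<2$, so $\Gamma\le e^{i_0q}/(i_0q)\le e^2/2<e^{3/2}$. In both cases $\ln\Gamma\le3/(1+q)$.

Put $q^*=(\rho^*-1)/k=q-3/k$. Then $k\ln\frac{1+q}{1+q^*}\ge\frac3{1+q}$. By (1), $y_k\ge k(1+q^*)^k=n/\rho^*$. Since no spread exceeds $n$, the claim follows. □

Taking $s=\sigma$ proves the upper bound in Theorem 1. Taking $s=\hat\sigma$ from Lemma 1, with a sufficiently small error, proves the algorithmic statement.

### 4.2. Case of hubs and followers

The lower bound uses hubs of several levels. Hubs of higher levels have more followers but persuade them more slowly.

**Lemma 4.** *For all $1\le k\le n$ there is an instance with price at least $\rho^*-3$. All of its edges go from hubs to followers and have the same decay $f(t)=e^{-\alpha t}$, with $\alpha>0$.*

**Proof.** Put $\rho=\rho^*-2$. Every price is at least 1, so we may assume $\rho>2$. Define

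$$q=\rho/k,\qquad r=1+\lfloor k/\rho^2\rfloor,\qquad J=\lfloor k/r\rfloor.$$

Then $J\le\min(k,\rho^2)$, $r(J+1)>k$ and $(r-1)q\le1/\rho$. Set $Y_0=k$, and for $0\le j\le J$ set

$$s_j=\lfloor qY_j\rfloor,\qquad Y_{j+1}=Y_j+rs_j.$$

The sequence $s_j$ is nondecreasing. Also $Y_J\le k(1+rq)^J\le k(1+q)^k$, so $s_J\le\rho(1+q)^k$.

*The graph.* Take $ks_J$ followers, and $k$ hubs of each level $j=0,\dots,J$. Each hub of level $j$ points to $s_j$ followers, and hubs of the same level point to disjoint sets.

This uses $k(J+1+s_J)$ nodes. By the binomial theorem,

$$2(1+q)^k\ge2+(1-1/k)\rho^2\ge1+\min(k,\rho^2)\ge J+1.$$

Thus $J+1+s_J\le(\rho+2)(1+q)^k\le n/k$ by (1). Add isolated nodes to make the total $n$.

*The probabilities.* For a large integer $M$, give the edges of level $j$ the probability $pp_0=M^{-2j}$. Put $T_j=M^{2j+1}$, $H=T_J$ and $\alpha=1/H$. If its hub is a seed, an edge of level $j$ fails in all of its first $T_j$ trials with probability at most $e^{-M/e}$. An edge of a higher level succeeds in these trials with probability at most $1/M$. Below, $o(1)$ refers to $M\to\infty$ with the graph fixed. Seeding the hubs of level $j$ shows that

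$$\mathrm{OPT}_{T_j}\ge k(1+s_j)-o(1)\ge\rho Y_j-o(1).$$

*Every seed set fails at some deadline.* Let $S$ be a $k$-set with $k_l$ hubs of level $l$, and put $K_l=k_0+\dots+k_l$. Let $j$ be the least index with $K_j<r(j+1)$. It exists because $K_J\le k<r(J+1)$. For $l<j$ we have $K_l\ge r(l+1)$. Summation by parts gives

$$\sum_{l\le j}k_ls_l=K_js_j-\sum_{l<j}K_l(s_{l+1}-s_l)\le r\sum_{l<j}s_l+(r-1)s_j.$$

Therefore

$$\sigma(S,T_j)\le k+\sum_{l\le j}k_ls_l+o(1)\le Y_j+(r-1)s_j+o(1)\le(1+1/\rho)Y_j+o(1).$$

The loss of $S$ is thus at least $\rho^2/(\rho+1)-o(1)$. For large $M$ this exceeds $\rho-1=\rho^*-3$. □

This completes the proof of Theorem 1.

## 5. Seed selection algorithm for a given network

By Lemma 2, it is enough to satisfy $O(\log n)$ submodular objectives at once. In this section we solve that problem for general objectives and then return to the CT-IC model.

An *objective* is a monotone submodular function $g:2^V\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$, given by a value oracle. Write $g(B\mid S)=g(S\cup B)-g(S)$.

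A *solver for $m$ objectives with ratio $c$* is a deterministic algorithm that receives at most $m$ objectives and a budget $\kappa\le n$. It always returns a set $S$ with $|S|\le\kappa$. Whenever some $O$ with $|O|\le\kappa$ satisfies $g_j(O)\ge1$ for all $j$, it must achieve $g_j(S)\ge c$ for all $j$. The greedy algorithm is a solver for one objective with ratio $1-1/e\ge1/2$ [10].

We replace each $g_j$ by $\min(g_j,1)$. In the proofs we fix a feasible $O$ and enlarge it so that $|O|=\kappa$. Then $g_j(O)=1$ for all $j$.

### 5.1. Dividing the optimum into blocks

Order $O$ arbitrarily, and let $O_{<o}$ be the set of elements before $o$. Put $a_{jo}=g_j(\{o\}\mid O_{<o})$, so that $\sum_oa_{jo}=1$. For a block $O_b\subseteq O$, put $a_{jb}=\sum_{o\in O_b}a_{jo}$.

**Lemma 5.** *For every integer $C\ge1$, there is a partition of $O$ into $Q\le2C$ blocks, whose sizes $\kappa_1,\dots,\kappa_Q$ depend only on $\kappa$ and $C$, with the following properties.*

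*(a) If $\kappa_b>1$, then $\sum_ja_{jb}\le m/C$.*

*(b) $g_j(O_b)\ge a_{jb}$ for all $j$ and $b$.*

*(c) For all sets $S_0\subseteq\dots\subseteq S_Q$ and all $j$,*

$$\sum_b\min\big(a_{jb},\,g_j(O_b\mid S_{b-1})\big)\ge1-g_j(S_Q).$$

**Proof.** The loads $\sum_ja_{jo}$ of the elements sum to at most $m$. Sort the elements by decreasing load, and divide the list into rounds of $C$ consecutive elements. Each element of the first round forms its own block. Deal the later rounds into $C$ piles, at most one element per pile in each round, and let the nonempty piles be the remaining blocks. A dealt element has load at most $1/C$ times the total load of the preceding round. Summing over rounds proves (a).

For any $S$, submodularity gives

$$\sum_{o\in O_b}g_j(\{o\}\mid S\cup O_{<o})\le\sum_{o\in O_b}g_j\big(\{o\}\mid S\cup(O_{<o}\cap O_b)\big)=g_j(O_b\mid S).$$

With $S=\emptyset$, this is (b). With $S=S_Q$, the left side is at most $a_{jb}$ and at most $g_j(O_b\mid S_{b-1})$. Its sum over $b$ is $g_j(O\mid S_Q)=1-g_j(S_Q)$. This proves (c). □

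### 5.2. Reducing the number of objectives

We replace the blocks of $O$ one at a time. Within a block, an objective gets its own target only if the block matters greatly to it, or if it has fallen behind. All other objectives are merged into one. The information about $O$ that this requires is short enough to enumerate.

**Lemma 6.** *Let $0<c\le1$ and $0<\epsilon\le1/16$ be rational, and let $C\ge3$ be an integer. Put*

$$\eta=\Big\lceil\frac{\ln C}{\epsilon c}\Big\rceil,\qquad\theta=\frac\epsilon\eta.$$

*Suppose that $\mathcal A$ is a solver with ratio $c$ for $m'\ge1+\lfloor2m/(\theta C)\rfloor$ objectives. Then there is a solver for $m$ objectives with ratio $(1-8\epsilon)\,c/(1+c)$. It makes at most*

$$N=\exp\big(O(m\theta^{-1}\log(C/\epsilon))\big)$$

*calls to $\mathcal A$ and takes $N\cdot\mathrm{poly}(n)$ further steps. Each objective passed to $\mathcal A$ can be evaluated with $O(m)$ evaluations of the original objectives.*

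**Proof.** Put $c'=(1-5\epsilon)c$ and $\delta=\epsilon/(2C)$. Let $Y$ consist of 0 and the integer powers of $1+\epsilon$ in $[\delta e^{-\eta-1},me^\eta]$.

An *advice set* consists of at most $4m/\theta$ items. Each item is a *demand* $(b,j,x)$ or a *report* $(b,j,x)$, where $b\le Q$, $j\le m$, and $x\in[0,1]$ is a multiple of $\delta$. The solver is Algorithm 2.

**Algorithm 2.** Refine$(g_1,\dots,g_m,\kappa)$.

```
 1: for every advice set do
 2:    S = ∅;  R_j = 0 for all j
 3:    for b = 1 to Q do
 4:       D = the set of j that have a demand (b, j, x_j)
 5:       for j ∉ D, compute a rational w_j that lies between
             e^(−ε) times and 1 times exp(η(c'R_j − g_j(S)))
 6:       define φ(B) = Σ_{j∉D} w_j · min(g_j(B|S), θ)
 7:       if κ_b = 1, the candidates are all one-element sets;
          otherwise, for each y ∈ Y, obtain a candidate by running A with
             budget κ_b on g_j(·|S)/x_j (for j ∈ D with x_j > 0)
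             and on φ/y (omitted if y = 0)
 8:       among the candidates B with g_j(B|S) ≥ c·x_j for all j ∈ D,
             take one that maximizes φ(B), and set S = S ∪ B
 9:       for every report (b, j, x), set R_j = x
10: return a completed S that maximizes min_j g_j(S), or ∅ if there is none
```

A run is abandoned if it has two items of the same kind for one pair $(b,j)$, if $\mathcal A$ would receive more than $m'$ objectives, or if line 8 finds no candidate. Every completed set has at most $\sum_b\kappa_b=\kappa$ elements.

There are $O(mC^2/\epsilon)$ possible items. Hence there are $\exp(O(m\theta^{-1}\log(C/\epsilon)))$ advice sets. Each run makes at most $2C|Y|$ calls, which is absorbed in $N$. It remains to exhibit one good advice set.

*The advice.* We define it block by block while following the run. Let $S_{b-1}$ be the set held before block $b$. Let $x_{jb}$ be $\min(a_{jb},g_j(O_b\mid S_{b-1}))$ rounded down to a multiple of $\delta$. Let $X_j$ be the sum of the $x_{jb}$ over the blocks already processed, so that $X_j\le1$. Define the deficit and the ideal weight of objective $j$ by

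$$d_j=c'X_j-g_j(S),\qquad\lambda_j=e^{\eta d_j}.$$

At block $b$, issue the demand $(b,j,x_{jb})$ if $x_{jb}>\theta$ or $d_j>\epsilon c$. After the block, issue the report $(b,j,X_j)$ if $\lfloor X_j/\theta\rfloor$ has increased.

The reports ensure that $0\le X_j-R_j<\theta$ at the start of every block. Since $\eta\theta=\epsilon$, it follows that

$$e^{-2\epsilon}\lambda_j\le w_j\le\lambda_j. \tag{2}$$

*The invariant.* We show by induction that the run is not abandoned and that $\sum_j\lambda_j\le m$. Initially every $\lambda_j$ equals 1.

Consider block $b$, and write $x_j=x_{jb}$. An objective with $d_j>\epsilon c$ has $\lambda_j>C$, so there are at most $m/C$ such objectives. If $\kappa_b>1$, Lemma 5(a) shows that at most $m/(\theta C)$ objectives have $x_j>\theta$. In that case $|D|\le2m/(\theta C)$, and $\mathcal A$ receives at most $m'$ objectives.

The block $O_b$ satisfies $g_j(O_b\mid S)\ge x_j$ for all $j$. Since $x_j\le\theta$ for $j\notin D$, it also satisfies

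$$\varphi(O_b)\ge\tau:=\sum_{j\notin D}w_jx_j.$$

Either $\tau=0$ or $\delta e^{-\eta-\epsilon}\le\tau\le me^\eta$. So $Y$ contains a value $y\in[e^{-\epsilon}\tau,\tau]$. For this $y$, the block $O_b$ is feasible for the instance given to $\mathcal A$. If instead $\kappa_b=1$, then $O_b$ is itself a candidate. In either case, line 8 selects a set $B$ that meets its condition and has $\varphi(B)\ge ce^{-\epsilon}\tau$.

Put $\gamma_j=\min(g_j(B\mid S),\theta)$. By (2),

$$\sum_{j\notin D}\lambda_j\gamma_j\ge ce^{-3\epsilon}\sum_{j\notin D}\lambda_jx_j. \tag{3}$$

For $j\in D$ the deficit does not increase, because $g_j(B\mid S)\ge cx_j\ge c'x_j$. For $j\notin D$, the weight $\lambda_j$ is multiplied by at most $e^{u_j}$, where $u_j=\eta(c'x_j-\gamma_j)\in[-\epsilon,\epsilon]$. We have

$$e^{u_j}-1\le u_j+\epsilon|u_j|\le\eta\big[(1+\epsilon)c'x_j-(1-\epsilon)\gamma_j\big].$$

Moreover,

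$$(1+\epsilon)c'\le(1-4\epsilon)c\le(1-\epsilon)e^{-3\epsilon}c.$$

Together with (3), this gives $\sum_{j\notin D}\lambda_j(e^{u_j}-1)\le0$. The invariant is preserved.

*The size of the advice.* Since $X_j\le1$, each objective has at most $1/\theta$ reports, and at most $1/\theta$ demands with $x_{jb}>\theta$. The other demands number at most $Q\cdot m/C\le2m$. The total is at most $4m/\theta$, so line 1 considers this advice set.

*The ratio.* A deficit increases only when $d_j\le\epsilon c$ and $x_{jb}\le\theta$, and then by at most $c\theta\le\epsilon c$. So $d_j\le2\epsilon c$ throughout. At the end, Lemma 5(c) and $Q\delta\le\epsilon$ give $X_j\ge1-\epsilon-g_j(S)$. Hence

$$(1+c)\,g_j(S)\ge(1+c')\,g_j(S)\ge c'(1-\epsilon)-2\epsilon c\ge(1-8\epsilon)c.\qquad\square$$

Lemma 6 divides the number of objectives by nearly $C$, while the advice costs only a power of $\log C$ per objective. A deeper level has fewer objectives and can therefore afford an exponentially larger $C$.

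**Theorem 2.** *For $m\ge2$ and $1\le L\le\log^*m$, there is a solver for $m$ objectives with ratio $1/(2L+4)$ and running time*

$$\exp\Big(O\big(mL^3(\log^{(L)}m+\log 2L)^2\big)\Big)\cdot\mathrm{poly}(n).$$

**Proof.** Put $\epsilon=1/(16L)$ and define

$$z_0=\max(m+1,L,1000),\qquad z_i=\max(\lceil\log z_{i-1}\rceil,L,1000).$$

This sequence is nonincreasing. By induction, $z_i\le\log^{(i)}m+L+1000$ for $i\le L$. Put $m_i=1+\lfloor m/z_i^3\rfloor$ for $i<L$, and $m_L=m$. Then $m_0=1$, and $m_i\le m$ for all $i$.

Let $\mathcal A_0$ be the greedy algorithm, with $c_0=1/2$. For $1\le i\le L$, obtain a solver $\mathcal A_i$ for $m_i$ objectives by applying Lemma 6 to $\mathcal A_{i-1}$ with $C_i=z_{i-1}^8$. The ratios satisfy $1/c_i=(1+1/c_{i-1})/(1-8\epsilon)$. Hence

$$1/c_i\le(i+2)(1-8\epsilon)^{-i}\le2L+4.$$

We check that Lemma 6 applies. Its parameter $\theta_i$ satisfies

$$\theta_i^{-1}\le\frac{2\ln C_i}{\epsilon^2c_{i-1}}\le3072\,L^3\ln C_i.$$

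Write $z=z_{i-1}$, and recall that $z\ge\max(L,1000)$. Then

$$\frac{2m_i}{\theta_iC_i}\le\frac{49152\,m\ln z}{z^5}\le\frac m{z^3}.$$

So $m_{i-1}\ge1+\lfloor2m_i/(\theta_iC_i)\rfloor$, as required.

Level $i$ multiplies the running time by $\exp(O(m_iL^3\log^2z_{i-1}))$, and by $O(m)$ for evaluating the objectives. For $i<L$ we have $\log z_{i-1}\le z_i$, so the exponent is

$$O\big(L^3(z_i^2+m/z_i)\big)=O\big(L^3(z_1^2+m/L)\big).$$

Since $L\le\log^*m$, both $Lz_1^2$ and $L\log m$ are $O(m)$. The levels $i<L$ and all the evaluation factors therefore contribute $O(mL^3)$ to the exponent. Level $L$ contributes $O(mL^3\log^2z_{L-1})$, and $\log z_{L-1}=O(\log^{(L)}m+\log2L)$. □

### 5.3. Single-exponential time

With $L=\log^*m$, the exponent in Theorem 2 is still slightly more than linear in $m$. We remove the excess by letting each objective be served by a single block.

**Theorem 3.** *For $m\ge2$, there is a solver for $m$ objectives with ratio $1/(24(\log^*m)^5)$ and running time $2^{m+o(m)}\mathrm{poly}(n)$.*

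**Proof.** Put $\ell=\log^*m$, $C=\ell^4$ and $m'=\lceil2m/C\rceil$. For bounded $m$, Theorem 2 with $L=1$ proves the claim. We may thus assume $2\le m'\le m$. Theorem 2 with $L=\log^*m'$ gives a solver $\mathcal A$ for $m'$ objectives with ratio $c=1/(6\ell)$. Its running time is

$$\exp\big(O(m'\ell^3\log^22\ell)\big)\,\mathrm{poly}(n)=2^{o(m)}\mathrm{poly}(n).$$

Form a list containing all one-element sets. For every $I\subseteq\{1,\dots,m\}$ with $|I|\le m'$ and every budget $\kappa'\le\kappa$, run $\mathcal A$ on the objectives $4Cg_j$, $j\in I$, and add its output to the list. Since $m'=o(m)$, the list is built in time $2^{o(m)}\mathrm{poly}(n)$.

Say that a listed set $B$ *covers* $j$ if $g_j(B)\ge c/(4C)=1/(24\ell^5)$, and give it cost $|B|$. Dynamic programming over the subsets of objectives [12] finds a cheapest cover of all objectives in time $2^{m+o(m)}\mathrm{poly}(n)$. Return the union of its sets if its cost is at most $\kappa$, and $\emptyset$ otherwise.

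It remains to show that a cover of cost at most $\kappa$ exists. Take the blocks of Lemma 5, and call $b$ *useful* for $j$ if $a_{jb}\ge1/(4C)$. There are at most $2C$ blocks, so the useful ones carry at least half of $\sum_ba_{jb}=1$.

Distribute each $j$ fractionally among its useful blocks, in proportion to $a_{jb}$. By Lemma 5(a), a block with $\kappa_b>1$ receives a total of at most $2m/C$. By integrality of flows, each objective can be assigned to one useful block so that every block with $\kappa_b>1$ receives at most $m'$ objectives.

By Lemma 5(b), $g_j(O_b)\ge1/(4C)$ whenever $j$ is assigned to $b$. If $\kappa_b=1$, then $O_b$ is on the list and covers these objectives. Otherwise, the output of $\mathcal A$ for these objectives and budget $\kappa_b$ covers them. The total cost is at most $\sum_b\kappa_b=\kappa$. □

**Time complexity.** The dependence on $m$ is essentially optimal. Given a Set Cover instance on $m$ elements, let $V$ be its family of sets. Let $g_j(S)$ be 1 if $S$ covers element $j$, and 0 otherwise. A solver with any positive ratio decides this instance. Thus time $2^{o(m)}\mathrm{poly}(n)$ would refute the Exponential Time Hypothesis [14]. Time $(2-\epsilon)^m\mathrm{poly}(n)$ would refute the Set Cover Conjecture [15].

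### 5.4. Application to the CT-IC model

**Theorem 4.** *For every budget $k$, each of the following can be done in polynomial time with probability at least $1-1/n$, where $F=O((\log^*n)^5)$.*

*(a) Given $\mu_0,\dots,\mu_H\ge0$ such that some $k$-set $O$ has $\sigma(O,T)\ge\mu_T$ for all $T\le H$, find a $k$-set $S$ with $\sigma(S,T)\ge\mu_T/F$ for all $T\le H$.*

*(b) Find a $k$-set $S$ with $\mathrm{loss}(S)\le F\cdot\mathrm{price}(G,k,H)$.*

*For each fixed $L\ge1$ and large $n$, both statements also hold with $F=O(L)$, at the cost of an additional factor $n^{O((\log^{(L+1)}n)^2)}$ in the running time.*

**Proof.** By Lemma 1, we may assume that $\sigma/2\le\hat\sigma\le2\sigma$ on all sets of size at most $k$.

We first describe a subroutine for targets $\nu_T\in[0,n]$. Select deadlines $T_j$ by Lemma 2. Run the solver of Theorem 3 on the objectives $\hat\sigma(\cdot,T_j)/\nu_{T_j}$, and enlarge its output to a $k$-set $S$. There are at most $1+\log n$ objectives, so this takes polynomial time. If some $k$-set meets all the targets under $\hat\sigma$, then

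$$\hat\sigma(S,T)\ge c\,\nu_T/2\quad\text{for all }T\le H,\qquad\text{where }1/c=O((\log^*n)^5).$$

For (a), use $\nu_T=\mu_T/2$. Then $\sigma(S,T)\ge c\mu_T/8$.

For (b), let $B_T$ be the value found by the greedy algorithm for $\hat\sigma(\cdot,T)$. Then $\mathrm{OPT}_T/4\le B_T\le2\,\mathrm{OPT}_T$. Run the subroutine with $\nu_T=B_T/2^i$ for each $0\le i\le\log(8n)$. Keep the output that minimizes $\max_TB_T/\hat\sigma(S,T)$.

Let $p\le n$ be the price. A set that attains it has $\hat\sigma$-value at least $B_T/(4p)$ at every $T$. So the targets are feasible for the $i$ with $4p\le2^i<8p$. The set we keep therefore has $B_T/\hat\sigma(S,T)\le16p/c$ for all $T$, and its loss is at most $128p/c$.

For the last statement, use Theorem 2 with $m=\lfloor\log n\rfloor+1$ in place of Theorem 3. □

## 6. Conclusion

We asked whether one seed set can serve every time restriction in the CT-IC model. In the worst case over instances and horizons, the unavoidable loss is $\rho^*(n,k)$ up to an additive 3, and a single greedy sweep attains this bound. On a given network, the best loss can be approximated within $O((\log^*n)^5)$ in randomized polynomial time, without extra seeds. The upper bounds use only the three properties of a spread function and the ability to estimate it, so they also apply to other time-restricted models with these properties.

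The constants in Section 5 are large, so that algorithm is a complexity result, and we report no experiments. We have not obtained a constant factor in polynomial time for every budget. By the proof of Theorem 4, a constant-ratio solver running in time $2^{O(m)}\mathrm{poly}(n)$ would give one.
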